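\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\Mc}{\mathsf{M}}
\newcommand{\Nc}{\mathsf{N}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mypar}[1]{\vspace{4pt}\noindent\textbf{#1}~~}

\title{A Trichotomy for Differentially Private Algorithms\\ under General Marking Conditions}
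\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fingerprinting codes show that a differentially private (DP) algorithm needs $\tilde\Omega(\sqrt d)$ rows of length $d$ just to output a word that agrees with the constant columns of its input. Peter, Tsfadia and Ullman made this \emph{marking condition} the basis of a framework for lower bounds. A constant column, however, is only the simplest rule that a dataset can obey.

We fix an arbitrary finite constraint language $\Gamma$ and require the output to obey every rule that all the input rows obey and that can be written in $\Gamma$ with hidden variables. We determine the sample complexity of this task for every $\Gamma$ over every finite alphabet. It is:
\begin{enumerate}
\item $\tilde\Theta(\sqrt d)$, if the minimal contradictions of $\Gamma$ have bounded size.
\item $\tilde\Theta(d)$, if they do not, but $\Gamma$ has an idempotent cyclic polymorphism.
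\item $2^{\Theta(d)}$, in all other cases.
\end{enumerate}
The exponential cases are exactly the NP-complete cases of the Bulatov--Zhuk dichotomy, although our bounds are unconditional and concern only the number of rows. The nearly linear bound holds even when learning the rules takes exponentially many samples.

Our main tool is a selection lemma for finite Taylor algebras. It also gives a Helly theorem of independent interest: on the tractable side of the dichotomy, every unsatisfiable instance on $d$ variables has an unsatisfiable subinstance with $O(d)$ constraints, whatever their arity.
\end{abstract}

\section{Introduction}

A differentially private (DP) algorithm \cite{DMNS06} must behave almost identically when one record of its input is replaced. The cost of this requirement is usually measured in numerical accuracy. This paper concerns a more basic demand, namely that the output should not break a rule that every input record obeys.

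\mypar{The Marking Condition.}
Suppose the input is $x_1,\ldots,x_n\in\{-1,1\}^d$, and call a column \emph{marked} if it is constant. The marking condition of Boneh and Shaw \cite{BS98} asks for any word that agrees with the marked columns. Through the fingerprinting codes of Tardos \cite{Tar08}, Bun, Ullman and Vadhan \cite{BUV14} showed that meeting it privately takes $\tilde\Omega(\sqrt d)$ rows. Peter, Tsfadia and Ullman \cite{PTU} derived this from a strong fingerprinting lemma. Because the condition is so weak, they could use it to obtain lower bounds for averaging, clustering and singular vectors at very low accuracy.

\mypar{Richer Rules.}
Records also obey rules that tie columns together. One attribute may imply another, a checksum may vanish, or there may have to be a consistent way to fill in fields that were never recorded. Suppose we know the type of the rules but not the rules themselves, and we want to publish one synthetic record that is certain to be well formed. Without privacy we could copy an input row. With privacy we cannot, and in general we cannot learn the rules either, since there may be doubly exponentially many candidates.

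For which types of rules is $\sqrt d$ still the right answer, and for which is the task possible at all with polynomially many rows? We answer both questions for all finite constraint languages. Only three rates occur.

\subsection{Our Results}

\subsubsection{Main Results}

Throughout, $A$ is an alphabet of size $q\ge2$, and a \emph{language} $\Gamma$ is a set of finitary relations on $A$.

\begin{definition}[Systems and Formats]\label{def:format}
A \emph{$\Gamma$-system} is a finite set of constraints on $A$-valued variables. Each constraint has the form $(v_1,\ldots,v_r)\in\rho$ with $\rho\in\Gamma$, or is a \emph{pin} $v=a$ with $a\in A$. Declare $d$ distinct variables, possibly unconstrained ones, to be visible, and the rest to be hidden. The set of assignments to the visible variables that extend to a solution is a \emph{$\Gamma$-format} in $A^d$.
\end{definition}

\begin{definition}[$(\Gamma,\beta)$-Accurate Mechanism]\label{def:accurate}
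A word $y\in A^d$ is \emph{feasible} for $X\in(A^d)^n$ if it belongs to every $\Gamma$-format that contains all the rows of $X$. A mechanism $\Mc\colon(A^d)^n\to A^d$ is \emph{$(\Gamma,\beta)$-accurate} if for every $X$, the output $\Mc(X)$ is feasible for $X$ with probability at least $\beta$.
\end{definition}

For $\Gamma=\emptyset$ only pins are available, and feasibility is the classical marking condition. The classification uses two standard properties of languages.

\begin{definition}[Bounded and Taylor Languages]\label{def:classes}
$\Gamma$ is \emph{bounded} if there is a constant $h$ such that every unsatisfiable $\Gamma$-system has an unsatisfiable subsystem with at most $h$ constraints.

An operation $w\colon A^p\to A$ is a \emph{polymorphism} of $\Gamma$ if every $\rho\in\Gamma$ is closed under applying $w$ coordinatewise. $\Gamma$ is \emph{Taylor} if it has a polymorphism of some arity $p\ge2$ that is \emph{idempotent} and \emph{cyclic}, that is,
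\[
w(a,\ldots,a)=a\qquad\text{and}\qquad w(a_1,a_2,\ldots,a_p)=w(a_2,\ldots,a_p,a_1).
\]
\end{definition}

Boundedness is also known as finite duality. For finite $\Gamma$, Bulatov \cite{Bul17} and Zhuk \cite{Zhu20} proved that satisfiability of $\Gamma$-systems is in P if $\Gamma$ is Taylor, and it is NP-complete otherwise. We do not use their theorem, but the same boundary appears in ours.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\Gamma$ be finite, and let $n_\Gamma(d)$ be the least $n$ for which there is a $(1,\frac1{10n})$-DP, $(\Gamma,\frac23)$-accurate mechanism on $(A^d)^n$. Exactly one of the following holds, with constants depending only on $A$ and $\Gamma$.
\begin{enumerate}
\item $\Gamma$ is bounded, and $n_\Gamma(d)=\tilde\Theta(\sqrt d)$.
\item $\Gamma$ is Taylor but not bounded, and $\Omega(d)\le n_\Gamma(d)\le O(d\log^4d)$.
\item $\Gamma$ is not Taylor, and $n_\Gamma(d)=2^{\Theta(d)}$.
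\end{enumerate}
\end{theorem}

For example, positive clauses of bounded width fall in the first case. The second case includes 2-SAT, Horn-3-SAT and three-variable linear equations over a finite field. The third includes 3-SAT and 3-coloring. Most of the work lies in the upper bound of the second case, which holds for all privacy parameters and also for infinite languages.

\begin{theorem}[Our upper bound]\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $\Gamma$ be Taylor, let $\eps,\delta\in(0,1]$, and suppose that
\[
n\ \ge\ \frac{C\,2^q\,d\,\ln^4(5nd/\delta)}{\eps}.
\]
Then there is an $(\eps,\delta)$-DP, $(\Gamma,1-\delta)$-accurate mechanism on $(A^d)^n$.
\end{theorem}

These are statements about sample complexity. We do not claim that the mechanisms are efficient, and we do not determine the logarithmic factors.

\subsubsection{Application: Helly Numbers and Unsatisfiable Cores}

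The \emph{Helly number} $h_\Gamma(d)$ is the largest size of a family of $\Gamma$-formats in $A^d$ whose intersection is empty while every proper subfamily has a common word.

\begin{theorem}[Our Helly theorem]\label{thm:helly}
If $\Gamma$ is Taylor, then $h_\Gamma(d)\le3(q^2+2^q)d$. For finite $\Gamma$, the Helly number is $\Theta(1)$, $\Theta(d)$ and $2^{\Theta(d)}$ in the three cases of Theorem~\ref{thm:main}, respectively.
\end{theorem}

A single constraint defines a format. Hence, over a Taylor language, every unsatisfiable system on $d$ variables has an unsatisfiable subsystem of $O(2^qd)$ constraints. This is classical for 2-SAT, Horn-SAT and linear equations. In contrast, minimal unsatisfiable $k$-SAT formulas can have $\Omega(d^k)$ clauses for $k\ge3$ \cite{Lee09}. We know of no earlier linear bound that covers all Taylor languages.

\subsubsection{Application: Generation without Learning}

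The formats of Horn-3-SAT are the subsets of $\{0,1\}^d$ that are closed under coordinatewise AND. They shatter the words of weight $\lfloor d/2\rfloor$, so PAC learning them takes $2^{\Omega(d)}$ samples even without privacy. By Theorem~\ref{thm:upper}, $\tilde O(d)$ arbitrary members of such a format nevertheless suffice to publish a member privately.

\subsubsection{Application: Weak Accuracy}

The mechanisms of \cite{PTU} may succeed with small probability and may err on a tenth of the marked columns. Our exponential bound tolerates similar relaxations.

\begin{theorem}[Our robust lower bound]\label{thm:robust}
Let $\Gamma$ be finite and not Taylor. Suppose that $\Mc\colon(A^d)^n\to A^d$ is $(1,\frac\beta{4n})$-DP, and that on every input, with probability at least $\beta$, it outputs a word within Hamming distance $0.1d$ of a feasible word. Then $n\ge\frac\beta4\cdot2^{\Omega(d)}$.
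\end{theorem}

\subsection{Related Work}

The lower bound in the first case of Theorem~\ref{thm:main} is that of \cite{Tar08,BUV14,PTU}. Among the languages in the second case, linear equations have received the most attention. Kaplan et al.\ \cite{KMMST} gave private algorithms for linear and affine spans, and Moran and Yan \cite{MY26} learn a subspace over any field with a number of samples nearly linear in its dimension. These algorithms recover a large part of the unknown subspace itself. That route is closed for general Taylor languages, as the Horn example shows. Helly's theorem was used for private selection from a convex hull by Beimel et al.\ \cite{BMNS19}. Private generation from abstract classes of languages is studied in \cite{WYe26}.

On the algebraic side, Kun and Szegedy \cite{KS16} characterized Taylor languages by polymorphisms with vanishing influences, a much weaker property than privacy. Stability dichotomies for Boolean constraint satisfaction appear in \cite{WYo26}.

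Our proof borrows several ideas. Forks come from the compact representations of \cite{BD06,IMMVW10}. Absorption is due to Barto and Kozik \cite{BK12}, and we use its ternary form from \cite{Zhu21,BBBKZ}. Descending through absorbing subalgebras and congruence classes, and the principle that the two kinds of step do not interfere, come from Zhuk \cite{Zhu20,Zhu24}; see also Brady's notes \cite{Bra22}. The walk argument in Section~\ref{sec:absorbing} adapts the bounded-width proofs of \cite{BK14,Koz21}. Gaussian noise shaped by the empirical covariance is used in \cite{BGSUZ21,BHS23}, and an exponential mechanism organized around a rank appears in \cite{MY26}.

\subsection{Paper Organization}

Section~\ref{sec:technique} states the selection lemma and outlines the proofs, and Section~\ref{sec:prelim} collects the known facts that we use. The selection lemma is proved in Section~\ref{sec:selection}, and Theorem~\ref{thm:upper} in Section~\ref{sec:mechanism}. Section~\ref{sec:applications} proves Theorems~\ref{thm:helly}, \ref{thm:main} and~\ref{thm:robust}. Appendix~\ref{sec:appendix} proves the version of the absorption theorem that we need.

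\section{Our Technique}\label{sec:technique}

\subsection{Lower Bounds via Minimal Contradictions}

Take $h$ formats with empty intersection, every $h-1$ of which have a common word, and give user $c$ a word that lies in all of them except the $c$th. Whatever word a coalition outputs, it violates some format. If the word is feasible, that format belongs to a member of the coalition. This is a fingerprinting code that never errs, and it gives $n_\Gamma(d)=\Omega(h_\Gamma(d))$. The rest of the paper is mainly about showing that, for Taylor languages, no code can force substantially more than $d$ rows.

\subsection{Upper Bounds via a Selection Lemma}

Fix a suitable idempotent cyclic polymorphism $w$. A \emph{subpower} is a nonempty subset of $A^d$ that is closed under $w$. Formats are closed under $w$, so every word in the subpower $R$ generated by some of the rows is feasible. We want to choose a word of $R$ in a way that is insensitive to deleting a row.

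For linear equations one can discard rows until $R$ itself is insensitive, since a chain of subspaces has length $O(d)$. In general, chains of subpowers can be exponentially long. Our main lemma says that only two small pieces of information about $R$ have to be kept fixed.

\begin{definition}[Forks, Literals and Guides]\label{def:guide}
A \emph{fork} of $R\subseteq A^d$ is a triple $(j,a,b)$ such that some $x,x'\in R$ agree on the first $j-1$ coordinates and have $j$th coordinates $a$ and $b$. We allow $a=b$.

A \emph{literal} is a pair $(j,U)$ with $j\in[d]$ and $U\subseteq A$. A word satisfies it if its $j$th coordinate is in $U$. One literal \emph{implies} another in $R$ if every word of $R$ that satisfies the first satisfies the second. Two literals are \emph{equivalent} in $R$ if each implies the other.

A \emph{guide} is a total preorder $\preceq$ on the literals. $R$ \emph{respects} the guide if $\ell\preceq\ell'$ whenever $\ell$ implies $\ell'$ in $R$, and any two tied literals are equivalent in $R$.
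\end{definition}

\begin{lemma}[Our Selection Lemma]\label{lem:selection}
There is a map that assigns to every guide $G$, and every subpower $R$ that respects $G$, a word $\Sel(G,R)\in R$, with the following property. If two subpowers $R'\subseteq R$ respect $G$ and have the same forks, then $\Sel(G,R')=\Sel(G,R)$.
\end{lemma}

The word is found by repeatedly shrinking a product set that meets $R$. There are two kinds of round. We show that the guide alone determines a valid move in rounds of the first kind, and that $R$ and $R'$ make the same move in rounds of the second kind because they have the same forks.

\subsection{Making the Selection Private}

There are only $O(d)$ forks, so they can be stabilized by discarding $\tilde O(d)$ rows. We do this privately by sampling the set of retained rows from a Gibbs distribution that penalizes forks.

The guide needs a different treatment, since there are $\Theta(d^2)$ possible implications. Any positive weighting of the rows yields a respected guide, computed from the weighted one-way marginals. We use independent Gaussian weights that are concentrated near $1$. The resulting marginals hide each row whose leverage score is small, and a determinant term in the Gibbs distribution enforces small leverage scores.

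\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Rows are indexed by subscripts and coordinates by superscripts, so $x_i^j$ is the $j$th entry of the $i$th row. A subset of a product is \emph{subdirect} if it projects onto every factor.

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy \cite{DMNS06}]
A mechanism $\Mc$ is $(\eps,\delta)$-DP if $\Pr[\Mc(X)\in O]\le e^\eps\Pr[\Mc(X')\in O]+\delta$ for every event $O$ and all datasets $X,X'$ of the same size that differ in one row.
\end{definition}

The next two facts are needed only for bounded languages.

\begin{fact}[\cite{Tar08,BUV14}; {\cite[Theorem 1.4]{PTU}} with $\alpha=1$]\label{fact:fpc}
If $\Mc\colon(\{-1,1\}^d)^n\to\{-1,1\}^d$ is $(1,\frac1{10n})$-DP and, on every input, agrees with all the marked columns with probability at least $2/3$, then $n=\Omega(\sqrt d/\log^{1.5}d)$.
\end{fact}

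\begin{fact}[Private Multiplicative Weights \cite{HR10}]\label{fact:pmw}
Fix a constant $\alpha>0$. For any $k$ subsets of $A^d$ and any $n\ge\sqrt{d\log q}\cdot\mathrm{polylog}(k/\delta)$, there is a $(1,\delta)$-DP mechanism that, with probability at least $0.9$, estimates the fraction of rows in each of the subsets to within $\alpha$.
\end{fact}

\subsection{Algebras}

\begin{fact}[\cite{BJ01,BK12}]\label{fact:nontaylor}
If $\Gamma$ is not Taylor, then there are disjoint nonempty sets $A_0,A_1\subseteq A$ with the following property. Every idempotent polymorphism $f\colon A^m\to A$ has an index $i$ such that $f(a_1,\ldots,a_m)\in A_b$ whenever $a_1,\ldots,a_m\in A_0\cup A_1$ and $a_i\in A_b$.
\end{fact}

From here to the end of Section~\ref{sec:mechanism}, $\Gamma$ is Taylor. The \emph{terms} of an operation are the operations obtained by composing it with itself and with projections. Fix an arity $p\ge2$ in which $\Gamma$ has an idempotent cyclic polymorphism. Among the finitely many such polymorphisms of arity $p$, let $w$ be one whose set of terms is minimal under inclusion.

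An \emph{algebra} is a finite nonempty set with an operation $w$, obtained from $(A,w)$ by taking products, subalgebras and homomorphic images. Terms act on all algebras, and an identity between terms that holds on $A$ holds on all of them. By idempotence, singletons are subalgebras. Thus a nonempty set defined from subalgebras by conjunction, existential quantification and fixing coordinates is a subalgebra. In particular, nonempty formats are subpowers.

Let $\cK$ be the class of homomorphic images of subalgebras of $A^2$. It is finite up to isomorphism. Given a ternary term $t$, a subalgebra $C$ of $B$ is \emph{absorbing}, written $C\lhd B$, if $t(b_1,b_2,b_3)\in C$ whenever $b_1,b_2,b_3\in B$ and at least two of them lie in $C$. An algebra is \emph{absorption-free} if it has no proper absorbing subalgebra.

\begin{fact}[Absorption Theorem \cite{BK12,Zhu21,BBBKZ}]\label{fact:absorption}
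There is a ternary term $t$ for which the following holds. If $B,E\in\cK$ are absorption-free, and $P$ is a subdirect subalgebra of $B\times E$ that is connected as a bipartite graph, then $P=B\times E$.
\end{fact}

We fix this $t$. Since the statement combines several published results, we prove it in Appendix~\ref{sec:appendix}. We use three elementary properties of absorption.
\begin{itemize}
\item[(A1)] Absorbing subalgebras are preserved by images under surjective homomorphisms, by nonempty preimages under homomorphisms, and by nonempty intersections. In particular, if $C\lhd B$ meets a subalgebra $B'$ of $B$, then $C\cap B'\lhd B'$.
\item[(A2)] Pairwise intersecting absorbing subalgebras $C_1,\ldots,C_m$ of $B$ have a common element. Indeed, for $m\ge3$, induction gives $u_1,u_2,u_3$ with $u_l\in C_i$ for all $i\ne l$, and $t(u_1,u_2,u_3)$ lies in every $C_i$.
\item[(A3)] If $E$ is absorption-free, then so is $E^2$. Indeed, by (A1), an absorbing subalgebra of $E^2$ projects onto the first factor and has full fibers.
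\end{itemize}

An algebra $E$ is \emph{simple} if $|E|\ge2$ and every nonconstant homomorphism from $E$ is injective. We call $E$ \emph{primitive} if it is simple, absorption-free, and a homomorphic image of a subalgebra of $A$. In this case $E,E^2\in\cK$.

\begin{corollary}\label{cor:graph}
Let $B\in\cK$ be absorption-free and let $E$ be primitive. Every subdirect subalgebra of $B\times E$ is either $B\times E$ or the graph of a surjective homomorphism $B\to E$.
\end{corollary}
\begin{proof}
Lying in the same component of the bipartite graph is a congruence on $E$. By simplicity, either the graph is connected and Fact~\ref{fact:absorption} applies, or every element of $B$ has exactly one neighbor.
\end{proof}

\section{Selection Lemma}\label{sec:selection}

In this section we prove Lemma~\ref{lem:selection}. Section~\ref{sec:steps} sets up the descent, Sections~\ref{sec:quotient} and~\ref{sec:absorbing} treat the two kinds of round, and Section~\ref{sec:together} combines them.

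\subsection{Steps and Boxes}\label{sec:steps}

\begin{definition}[Steps]
A \emph{step} in an algebra $P$ is either an absorbing subalgebra of $P$ (an \emph{absorbing step}), or a fiber of a surjective homomorphism from $P$ to a primitive algebra (a \emph{quotient step}). We write $Q\lll P$ if there is a chain $P=Q_0\supseteq\cdots\supseteq Q_m=Q$ in which each set is a step in the previous one.
\end{definition}

The algebra $P$ is an absorbing step in itself. The preimage of a step under a surjective homomorphism is a step of the same kind.

\begin{lemma}\label{lem:steps}
Let $\phi\colon P\to E$ be a surjective homomorphism to a primitive algebra.
\begin{enumerate}
\item If $C$ is a step in $P$, then $\phi(C)=E$, unless $C$ is a quotient step given by a map with the same fibers as $\phi$.
\item If $Q\lll P$, then $\phi$ is either onto or constant on $Q$.
\end{enumerate}
Moreover, in any algebra $P$:
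\begin{enumerate}
\item[3.] If $Q\lll P$ and $Q'\lll P$ intersect, then $Q\cap Q'\lll Q$.
\item[4.] If $C\lhd P$, $C'\lhd P$ and $Q\lll P$ intersect pairwise, then $C\cap C'\cap Q\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $C$ is absorbing, then $\phi(C)\lhd E$, so $\phi(C)=E$. If $C$ is a fiber of $\psi\colon P\to E'$, apply Corollary~\ref{cor:graph} to the image of $(\psi,\phi)$. It is either $E'\times E$ or the graph of a surjective homomorphism, which is a bijection because $E'$ is simple.

(2) Apply (1) along the chain from $P$ to $Q$.

(3) By (1) and (A1), if two steps in an algebra intersect, then their intersection is a step in each of them. Let $(Q_r)$ and $(Q'_s)$ be the two chains. Induction on $r+s$ shows that $Q_{r+1}\cap Q'_s$ and $Q_r\cap Q'_{s+1}$ are steps in $Q_r\cap Q'_s$. Hence $(Q\cap Q'_s)_s$ is a chain from $Q$ to $Q\cap Q'$.

(4) Use induction on the length of the chain to $Q$, and let $Q_1$ be its first step. The absorbing subalgebra $C\cap C'$ meets $Q_1$, by (A2) if $Q_1$ is absorbing and by (1) otherwise. Apply the induction hypothesis to $C\cap Q_1$, $C'\cap Q_1$ and $Q$ inside $Q_1$.
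\end{proof}

Fix subalgebras $D_1,\ldots,D_d$ of $A$, and put $D=\prod_jD_j$. Until Section~\ref{sec:together}, all subpowers are subdirect subsets of $D$. A \emph{box} is a product $B=\prod_jB_j$ with $B_j\lll D_j$. A subpower $R$ \emph{fills} $B$ if $R\cap B$ is subdirect in $B$.

\begin{claim}\label{claim:box}
Suppose that $R$ meets a box $B$, and that $\phi$ is a surjective homomorphism from $B_j$ to a primitive algebra. Then $x\mapsto\phi(x^j)$ is onto or constant on $R\cap B$.
\end{claim}
\begin{proof}
The sets $R_k=\{x\in R:x^k\in B_k\}$ satisfy $R_k\lll R$. By Lemma~\ref{lem:steps}(3), $R\cap B\lll R_j$. The map is onto on $R_j$, so Lemma~\ref{lem:steps}(2) applies.
\end{proof}

\begin{claim}\label{claim:descent}
Suppose that $R$ fills a box $B$, and let $C$ be a step in $B_j$. If $C$ is a quotient step, assume that every $B_k$ is absorption-free. Then for every $k$, the $k$th projection $C_k$ of $\{x\in R\cap B:x^j\in C\}$ is a step in $B_k$, and $R$ fills the box $\prod_kC_k$.
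\end{claim}
\begin{proof}
For an absorbing step, use (A1). If $C$ is a fiber of $\phi\colon B_j\to E$, apply Corollary~\ref{cor:graph} to $\{(x^k,\phi(x^j)):x\in R\cap B\}$. It shows that $C_k$ is either $B_k$ or a quotient step in $B_k$. The last assertion is immediate.
\end{proof}

An absorption-free $B_j$ with $|B_j|\ge2$ has a quotient step, since its quotient by a maximal proper congruence is primitive. Therefore Claim~\ref{claim:descent} can be applied repeatedly until the box is a single word of $R$.

\subsection{Quotient Rounds}\label{sec:quotient}

A fork is witnessed at some prefix over which we have no control. We first show that it can be moved to any prefix that is reached by steps.

\begin{lemma}[Moving a Fork]\label{lem:move}
Let $B=\{y^1\}\times\cdots\times\{y^{j-1}\}\times B_j\times D_{j+1}\times\cdots\times D_d$ be a box that meets $R$, and let $\phi\colon B_j\to E$ be a surjective homomorphism to a primitive algebra. If $R$ has a fork $(j,a,b)$ with $a,b\in B_j$ and $\phi(a)\ne\phi(b)$, then $\phi(x^j)$ is not constant on $R\cap B$.
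\end{lemma}
\begin{proof}
Start from the box whose $j$th side is $B_j$ and whose other sides are the $D_k$. Shrink it to $B$ by one step at a time, in coordinates $k<j$. For the current box $B'$, define
\[
Q=\{(x,z)\in(R\cap B')^2: x^k=z^k\text{ for all }k<j\},\qquad \Phi(x,z)=(\phi(x^j),\phi(z^j)).
\]
The algebra $Q$ is nonempty because $R$ meets $B$. We show that $\Phi(Q)=E^2$ throughout, which proves the lemma.

Initially, $\Phi(Q)$ contains the diagonal and the pair $(\phi(a),\phi(b))$. It is therefore not the graph of a function, and it equals $E^2$ by Corollary~\ref{cor:graph}. An absorbing step replaces $Q$ by an absorbing subalgebra, whose image is still $E^2$ by (A1) and (A3).

Consider a quotient step given by $\psi\colon B'_k\to E'$. If $\psi(x^k)$ is constant on $R\cap B'$, then $Q$ does not change. Otherwise it is onto by Claim~\ref{claim:box}, so
\[
\{(\Phi(x,z),\psi(x^k)):(x,z)\in Q\}
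\]
is subdirect in $E^2\times E'$. Suppose it is the graph of a surjection $g$. If $(x,z)\in Q$, then $(x,x),(z,z)\in Q$ and $x^k=z^k$. Hence $g(u,u)=g(u,v)=g(v,v)$ for all $u,v\in E$. This makes $g$ constant, contrary to $|E'|\ge2$. By Corollary~\ref{cor:graph}, the displayed set is $E^2\times E'$, and fixing $\psi(x^k)$ leaves $\Phi$ onto.
\end{proof}

A fork refers only to earlier coordinates, whereas a box restricts all of them. A counting argument in the style of the Jordan--H\"older theorem bridges this gap.

\begin{lemma}[Quotient Rounds]\label{lem:quotient}
Let $R'\subseteq R$ be subpowers with the same forks. Suppose that they fill a box $B$ whose sides are all absorption-free, and let $C$ be a quotient step in $B_j$. Then the sets
\[
\{x\in R'\cap B:x^j\in C\}\qquad\text{and}\qquad\{x\in R\cap B:x^j\in C\}
\]
have the same projection on every coordinate.
\end{lemma}
\begin{proof}
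Let $C_k$ be the projections of the first set. Starting from $\prod_kC_k$, apply Claim~\ref{claim:descent} to $R'$ until the box is a word $y\in R'$. For every $k$, this gives a chain of steps from $D_k$ to $\{y^k\}$ in which $B_k$ is followed by $C_k$. Fix these chains, together with the maps that define their quotient steps.

A \emph{schedule} is an interleaving of the $d$ chains. It shrinks $D$ to $\{y\}$ by one step at a time. For $S\in\{R',R\}$, call a quotient step in a schedule \emph{effective for $S$} if it removes a word of $S$ from the current box. All the boxes contain $y\in S$. Hence, by Claim~\ref{claim:box}, the step is effective exactly when its map is onto on the intersection of $S$ with the current box.

\emph{The number of steps effective for $S$ does not depend on the schedule.} It suffices to swap two consecutive steps in different coordinates. Let $P$ be the intersection of $S$ with the box before these steps.
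\begin{itemize}
\item If both steps are absorbing, neither is counted.
\item If one is a quotient step whose map is constant on $P$, then it removes nothing in either order, and so it does not affect the other.
\item If one is absorbing and the other has a map that is onto on $P$, then the latter is effective in both orders, by Lemma~\ref{lem:steps}(1).
\item If both have maps that are onto on $P$, then whichever comes first is effective. By Lemma~\ref{lem:steps}(1), the second is effective exactly when the two maps have different fibers on $P$, which is a symmetric condition.
\end{itemize}

\emph{In every schedule, the same steps are effective for $R'$ and for $R$.} A step that is effective for $R'$ is effective for $R$, so it suffices to show that the two totals agree. Consider the schedule that completes the first chain, then the second, and so on. Suppose that a step in coordinate $k$, with map $\phi$, is effective for $R$. A removed word $x$ agrees with $y$ before coordinate $k$, so $(k,x^k,y^k)$ is a fork of $R$, with $\phi(x^k)\ne\phi(y^k)$. It is also a fork of $R'$. By Lemma~\ref{lem:move}, the step is effective for $R'$. Thus the totals agree.

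Now fix $k$. If $k=j$ or $C_k=B_k$, the two projections in the lemma are clearly equal. Otherwise $C_k$ is a quotient step in $B_k$. Take a schedule that reaches $B$, then performs the step $C$ in coordinate $j$, and then the step $C_k$ in coordinate $k$. The last of these is not effective for $R'$, by the definition of $C_k$. Hence it is not effective for $R$, which means that the $k$th projection of the second set is contained in $C_k$. The reverse inclusion follows from $R'\subseteq R$.
\end{proof}

\subsection{Absorbing Rounds}\label{sec:absorbing}

An \emph{atom} of an algebra is a minimal absorbing subalgebra of it.

\begin{lemma}[Absorbing Rounds]\label{lem:absorbing}
Let $\cF$ be a nonempty family of subpowers that respect the same guide and fill the same box $B$. Then there are atoms $C_j$ of $B_j$ such that every $R\in\cF$ fills $\prod_jC_j$.
\end{lemma}

We first isolate the role of the guide. An \emph{edge} is a triple $e=(j,R,k)$ with $j,k\in[d]$ and $R\in\cF$, and its reverse is $\bar e=(k,R,j)$. A \emph{walk} is a sequence of edges $e_s=(j_{s-1},R_s,j_s)$, $s=1,\ldots,m$. A \emph{realization} of the walk is a tuple $(x_1,\ldots,x_m)\in\prod_sR_s$ with $x_s^{j_s}=x_{s+1}^{j_s}$ for all $s<m$. Its \emph{junction values} are $x_1^{j_0},x_1^{j_1},x_2^{j_2},\ldots,x_m^{j_m}$. It \emph{starts} at the first of these and \emph{ends} at the last.

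\begin{claim}\label{claim:walk}
Let $\omega,\omega'$ be nonempty walks from $j$ to $j$, and let $a\in D_j$. For some $m\ge0$, the walk $(\omega\omega')^m\omega$ has a realization that starts and ends at $a$.
\end{claim}
\begin{proof}
For a set $U$ and a walk $\nu$, let $U+\nu$ be the set of end values of the realizations of $\nu$ that start in $U$. For an edge $e=(k,R,k')$, the literal $(k,U)$ implies $(k',U+e)$ in $R$. Thus the literals obtained by propagating a set along a walk are nondecreasing in the guide.

The sets $U_m=\{a\}+(\omega\omega')^m$ are nonempty, and $U_m=U_{m'}$ for some $m<m'$. Put $U=U_m$. All the literals obtained while propagating $U$ along $\omega\omega'$ are then tied, so they are equivalent in every member of $\cF$. Two equivalent literals on coordinate $j$, with sets inside $D_j$, are equal. Hence $U+\omega=U+\omega\omega'=U$.

The equivalences also show that a realization of $\omega\omega'$ that ends in $U$ starts in $U$. Some realization of $(\omega\omega')^m$ leads from $a$ into $U$, so $a\in U$. Therefore $a\in U+\omega=\{a\}+(\omega\omega')^m\omega$.
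\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorbing}]
For $U\lhd B_j$, let $[U]$ be the set of atoms of $B_j$ contained in $U$. Call the sets of this form \emph{convex}. They are nonempty. By (A1), an atom that meets $U$ belongs to $[U]$, and a nonempty intersection of convex sets is convex.

For an edge $e=(j,R,k)$ and $U\lhd B_j$, put $Ue=\{x^k:x\in R\cap B,\ x^j\in U\}$. Since $R$ fills $B$, we have $Ue\lhd B_k$. For atoms $C,C'$, the statements $C'\in[Ce]$ and $C\in[C'\bar e]$ are equivalent, as both say that some $x\in R\cap B$ has $x^j\in C$ and $x^k\in C'$. For a set $\cU$ of atoms, put $\cU e=\bigcup_{C\in\cU}[Ce]$. Then
\begin{equation}\label{eq:convex}
[U]e=[Ue].
\end{equation}
For the nontrivial inclusion, let $C'\in[Ue]$. Then $U\cap C'\bar e$ is nonempty and absorbing, and any atom $C$ inside it has $C'\in[Ce]$.

Call a tuple of convex sets $(\cW_1,\ldots,\cW_d)$ \emph{consistent} if $\cW_k\subseteq\cW_je$ for every edge $e=(j,R,k)$. By \eqref{eq:convex}, the tuple $([B_j])_j$ is consistent. Take a consistent tuple that is minimal under inclusion, and write $\cW_j=[W_j]$.

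It suffices to show that every $\cW_j$ is a singleton $\{C_j\}$. In that case, for each $R\in\cF$, the sets $\{x\in R\cap B:x^j\in C_j\}$ are pairwise intersecting absorbing subalgebras of $R\cap B$. By (A2) and (A1), their intersection is nonempty and absorbing. Its $j$th projection absorbs $B_j$ and lies in the atom $C_j$, so it equals $C_j$, as required.

Suppose that some $\cW_j$ is not a singleton. For convex $\cU\subseteq\cW_j$ and $e=(j,R,k)$, put $\cU*e=\cU e\cap\cW_k$. This set is nonempty by consistency for $\bar e$, and so it is convex by \eqref{eq:convex}. Form a digraph on the pairs $(j,\cU)$ with $\cU\subsetneq\cW_j$ convex, with an arc from $(j,\cU)$ to $(k,\cU*e)$ whenever the latter is a vertex. The digraph is nonempty, since singletons are convex. Let $\mathcal S$ be a strongly connected component with no outgoing arcs.

We claim that $\mathcal S$ has at most one vertex for each $j$. Granting this, let $\cW'_j=\cU$ if $(j,\cU)\in\mathcal S$, and $\cW'_j=\cW_j$ if $\mathcal S$ has no such vertex. For every edge $e=(j,R,k)$, the set $\cW'_j*e$ is either $\cW_k$ or $\cW'_k$. So $(\cW'_j)_j$ is consistent, contradicting minimality.

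To prove the claim, suppose that $(j,\cU)$ and $(j,\cV)$ are distinct vertices of $\mathcal S$. There are walks $\omega,\omega'$ from $j$ to $j$ with $\cU*\omega=\cV$ and $\cV*\omega'=\cU$, where $*$ is applied edge by edge. Let $C\in\cU$. By Claim~\ref{claim:walk}, some walk $\nu=(\omega\omega')^m\omega$ has a realization that starts and ends in $C$. Note that $\cU*\nu=\cV$.

Call a realization of $\nu$ \emph{confined} if all its words lie in $B$ and each junction value, say in coordinate $k$, lies in $W_k$. By \eqref{eq:convex} and induction along $\nu$, the end values of the confined realizations that start in $C$ form an absorbing subalgebra $U$ of $B_j$ with
\[
[U]=\{C\}*\nu\subseteq\cV.
\]
In particular, some confined realization starts in $C$. By reversing the walk, some confined realization ends in $C$.

Let $P_0$ be the algebra of all realizations of $\nu$. Let $P$ consist of those that start and end in $B_j$, and let $Q\subseteq P$ consist of the confined ones. All members of $\cF$ are subdirect in $D$, so $P_0$ is subdirect in a product of copies of the $D_k$. Both $P$ and $Q$ are intersections of preimages of sets that are $\lll D_k$. By Lemma~\ref{lem:steps}(3), we have $P\lll P_0$, $Q\lll P_0$, and then $Q\lll P$.

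The realizations in $P$ that start in $C$ form an absorbing subalgebra of $P$, and so do those that end in $C$. We have shown that these two sets and $Q$ intersect pairwise. By Lemma~\ref{lem:steps}(4), one confined realization both starts and ends in $C$. Thus $C$ meets $U$, and $C\in\cV$. This gives $\cU\subseteq\cV$, and by symmetry $\cU=\cV$, a contradiction.
\end{proof}

\subsection{Proving Lemma~\ref{lem:selection}}\label{sec:together}

If $R$ respects $G$, then $a$ is missing from the $j$th projection of $R$ exactly when $(j,\{a\})$ is tied with $(j,\emptyset)$. So all the subpowers that respect $G$ have the same projections $D_1,\ldots,D_d$. Below, ``first'' refers to orderings that are fixed in advance.

\begin{algo}[$\Sel$]
Input: a guide $G$ and a subpower $R$ that respects it. Set $B=D$. While $B$ has more than one word, do the following.
\begin{enumerate}
\item If some $B_j$ is not absorption-free, let $\cF$ be the family of \emph{all} subpowers that respect $G$ and fill $B$. Replace $B$ by the first product of atoms that is filled by every member of $\cF$.
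\item Otherwise, take the first $j$ with $|B_j|\ge2$ and the first quotient step $C$ in $B_j$. Replace $B$ by the product of the projections of $\{x\in R\cap B:x^j\in C\}$.
\end{enumerate}
Output the unique word in $B$.
\end{algo}

By Lemma~\ref{lem:absorbing} and Claim~\ref{claim:descent}, each round is well defined and yields a strictly smaller box that is filled by $R$. Hence $\Sel(G,R)\in R$. Let $R'\subseteq R$ be as in Lemma~\ref{lem:selection}. Rounds of the first kind depend only on $G$ and $B$. Rounds of the second kind give the same box for $R'$ and $R$, by Lemma~\ref{lem:quotient}. The two executions therefore coincide. \qed

\section{The Private Mechanism}\label{sec:mechanism}

Fix a dataset $X=(x_1,\ldots,x_n)$. For $T\subseteq[n]$, let $\gen T$ be the closure of $\{x_i:i\in T\}$ under $w$. We write $T+i$ and $T-i$ for adding and removing an index. Define the \emph{rank}
\[
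\rk(T)=\#\{\text{forks of }\gen T\}+\#\{\text{equivalence classes of literals in }\gen T\}-1.
\]
As $T$ grows, the set of forks grows and the partition of the literals is refined. Hence $\rk$ is monotone, $\rk(\emptyset)=0$, and $\rk(T)\le(q^2+2^q)d$. Two nested sets of equal rank have the same forks and the same equivalence classes.

\subsection{Framework for Private Pruning}

The next lemma turns a procedure that is private only on well-behaved inputs into a DP mechanism. Both $\Psi(T)$ and $\Nc_T$ below may depend only on the rows indexed by $T$.

\begin{lemma}[Private Pruning]\label{lem:prune}
Let $\eps\in(0,1]$, $L>0$ and $\delta\ge e^{-L}$. Suppose that on every dataset, $\Psi$ is monotone, $\Psi(\emptyset)=0$ and $\Psi\le H$. Suppose also that the random outputs $\Nc_T$ satisfy
\begin{equation}\label{eq:local}
\Pr[\Nc_{T+i}\in O]\le e\cdot\Pr[\Nc_T\in O]+\delta
\end{equation}
for all events $O$, whenever $i\notin T$ and $\Psi(T+i)-\Psi(T)\le L$. Let $\Mc$ sample $T\subseteq[n]$ with probability proportional to $(\eps/4)^{|T|}e^{-\Psi(T)}$ and output $\Nc_T$. Then $\Mc$ is $(\eps,\delta)$-DP, and $\Pr[T=\emptyset]\le e^{H-\eps n/5}$.
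\end{lemma}
\begin{proof}
Put $\lambda=\eps/4$, and let $X,X'$ differ in row $i$. Let $\mu$ be the distribution on subsets of $[n]\setminus\{i\}$ with the same weights, and put $r=\mathrm E_{T\sim\mu}\Pr[\Nc_T\in O]$. These are the same for $X$ and $X'$. Writing $\Delta=\Psi(T+i)-\Psi(T)\ge0$, we have
\[
\Pr[\Mc(X)\in O]=\frac{\mathrm E_{T\sim\mu}\left[\Pr[\Nc_T\in O]+\lambda e^{-\Delta}\Pr[\Nc_{T+i}\in O]\right]}{\mathrm E_{T\sim\mu}\left[1+\lambda e^{-\Delta}\right]}.
\]
The denominator lies in $[1,1+\lambda]$. Use \eqref{eq:local} when $\Delta\le L$, and $e^{-\Delta}\le\delta$ otherwise. This gives $\Pr[\Mc(X)\in O]\le(1+e\lambda)r+\lambda\delta$. The same formula for $X'$ gives $\Pr[\Mc(X')\in O]\ge r/(1+\lambda)$. Privacy follows, since $(1+e\lambda)(1+\lambda)\le e^\eps$.

Finally, the empty set has weight $1$, and the total weight is at least $(1+\lambda)^ne^{-H}\ge e^{\eps n/5-H}$.
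\end{proof}

\subsection{A Noisy Guide}

Put $L=\ln(5nd/\delta)\ge1$. Let $u_i\in\{0,1\}^{[d]\times A}$ be the indicator vector of $\{(j,x_i^j):j\in[d]\}$, and define
\[
z_T=\sum_{i\in T}\left(1+\frac{\xi_i}{\sqrt{2L}}\right)u_i,
\]
where the $\xi_i$ are independent standard Gaussians. All the coefficients are positive, except with probability at most $ne^{-L}$.

Put $r=q^2$. For a vector $z$ and a literal $(j,U)$, define
\[
\pi_z(j,U)=\sum_{s}\ \sum_{\substack{a_1,\ldots,a_r\in A\\ s(a_1,\ldots,a_r)\in U}}\ \prod_{l=1}^rz(j,a_l),
\]
where $s$ ranges over the finitely many terms $A^r\to A$. Let $G_T(z)$ be the guide whose tied classes are the equivalence classes of literals in $\gen T$. The classes are sorted by the value of $\pi_z$ at their first literals, and equal values are resolved by a fixed order on the literals. Thus $G_T(z)$ depends on $T$ only through its equivalence classes.

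\begin{claim}\label{claim:guide}
If $T\ne\emptyset$ and $z=\sum_{i\in T}c_iu_i$ with all $c_i>0$, then $\gen T$ respects $G_T(z)$.
\end{claim}
\begin{proof}
For every $r$-ary term $s$ and all $i_1,\ldots,i_r\in T$, place mass $c_{i_1}\cdots c_{i_r}$ on the word $s(x_{i_1},\ldots,x_{i_r})\in\gen T$. Expanding the product shows that $\pi_z(\ell)$ is the total mass of the words that satisfy $\ell$. So equivalent literals have equal values.

Suppose that $(j,U)$ implies $(k,V)$ in $\gen T$, but not conversely. Then some $x\in\gen T$ has $x^j\notin U$ and $x^k\in V$. The pair $(x^j,x^k)$ is generated by the pairs $(x_i^j,x_i^k)$, of which at most $r$ are distinct. Hence some word of positive mass has this pair in coordinates $j,k$. It follows that $\pi_z(j,U)<\pi_z(k,V)$.
\end{proof}

Let $V_T$ be the real span of $\{u_i:i\in T\}$, let $\Sigma_T=\sum_{i\in T}u_iu_i^\top$, and let $\Sigma_T^+$ be its pseudoinverse.

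\begin{claim}\label{claim:gauss}
Let $i\notin T$. If $u_i\in V_T$ and $\kappa=u_i^\top\Sigma_T^+u_i\le1/(16L^2)$, then for every event $O$,
\[
\Pr[z_{T+i}\in O]\le e\cdot\Pr[z_T\in O]+2e^{-L}.
\]
\end{claim}
\begin{proof}
Both vectors are nondegenerate Gaussians on $V_T$. Apply an affine map that makes $z_T$ standard. The two laws then differ in a single direction, in which they are $N(0,1)$ and $N(\sqrt{2L\kappa},1+\kappa)$. At the point $\sqrt{2L\kappa}+\sqrt{1+\kappa}\,g$, the log of the ratio of the second density to the first is at most
\[
\tfrac12\left((\sqrt{2L\kappa}+\sqrt{1+\kappa}\,g)^2-g^2\right).
\]
For $|g|\le\sqrt{2L}$ this is at most $2L\kappa+2L\sqrt{\kappa(1+\kappa)}<1$. Under the second law $g$ is standard, so $|g|>\sqrt{2L}$ has probability at most $2e^{-L}$.
\end{proof}

To enforce the hypothesis of Claim~\ref{claim:gauss}, we need a determinant that remains monotone when the dimension grows. Let $\tilde u_i$ be the coordinate vector of $u_i$ in a basis of the lattice $\Lambda_T=V_T\cap\mathbb Z^{qd}$. Define
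\[
\vol(T)=\det\Big(\sum_{i\in T}\tilde u_i\tilde u_i^\top\Big),\qquad\vol(\emptyset)=1.
\]
This does not depend on the choice of lattice basis.

\begin{claim}\label{claim:vol}
The function $\vol$ is monotone, and $\vol(T)\le(nd)^{qd}$. If $i\notin T$ and $u_i\in V_T$, then $\vol(T+i)=(1+u_i^\top\Sigma_T^+u_i)\vol(T)$.
\end{claim}
\begin{proof}
The last assertion is the formula for the determinant of a rank-one update. If $u_i\notin V_T$, then a basis of $\Lambda_T$ extends to a basis of $\Lambda_{T+i}$ by one vector, because $\Lambda_T=V_T\cap\Lambda_{T+i}$. The new coordinate vanishes on the old rows and is a nonzero integer $c$ on $u_i$. Hence $\vol(T+i)=c^2\vol(T)\ge\vol(T)$.

For the upper bound, $\vol(T)$ is the product of the nonzero eigenvalues of $\Sigma_T$, divided by the Gram determinant of the lattice basis. The latter is a positive integer, and each eigenvalue is at most $\operatorname{tr}\Sigma_T\le nd$.
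\end{proof}

\subsection{Proving Theorem~\ref{thm:upper}}

Fix a default word $y_0$. Let $f_T(z)=\Sel(G_T(z),\gen T)$ if $T\ne\emptyset$ and $\gen T$ respects $G_T(z)$, and let $f_T(z)=y_0$ otherwise.

\begin{algo}[$\Mc$]
Input: a dataset $X\in(A^d)^n$.
\begin{enumerate}
\item Sample $T\subseteq[n]$ with probability proportional to $(\eps/4)^{|T|}e^{-\Psi(T)}$, where
\[
\Psi(T)=2L\big(\rk(T)+\dim V_T\big)+32L^3\ln\vol(T).
\]
\item Sample $z_T$ and output $\Nc_T=f_T(z_T)$.
\end{enumerate}
\end{algo}

By Claim~\ref{claim:vol}, $\Psi$ is monotone, vanishes on $\emptyset$, and is at most $H=O(2^qdL^4)$.

\mypar{Privacy.}
We verify \eqref{eq:local}. Suppose that $\Psi(T+i)-\Psi(T)\le L$. Then the rank and the dimension do not change, so $T\ne\emptyset$ and $u_i\in V_T$. By Claim~\ref{claim:vol}, $\kappa=u_i^\top\Sigma_T^+u_i$ satisfies $\ln(1+\kappa)\le1/(32L^2)$, and hence $\kappa\le1/(16L^2)$.

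The subpowers $\gen T\subseteq\gen{T+i}$ have the same forks and the same equivalence classes. In particular, $G_T(z)=G_{T+i}(z)$ for all $z$. If $\gen T$ respects this guide, then so does $\gen{T+i}$, since every implication that holds in $\gen{T+i}$ holds in $\gen T$. In that case $f_{T+i}(z)=f_T(z)$, by Lemma~\ref{lem:selection}. By Claim~\ref{claim:guide}, this happens at $z=z_T$ except with probability $ne^{-L}$. Together with Claim~\ref{claim:gauss}, we obtain
\[
\Pr[f_{T+i}(z_{T+i})\in O]\le e\Pr[f_{T+i}(z_T)\in O]+2e^{-L}\le e\Pr[f_T(z_T)\in O]+5ne^{-L}.
\]
Since $5ne^{-L}\le\delta$, Lemma~\ref{lem:prune} shows that $\Mc$ is $(\eps,\delta)$-DP.

\mypar{Accuracy.}
For a large enough constant $C$ we have $\eps n/5\ge H+L$, so $\Pr[T=\emptyset]\le e^{-L}$. If $T\ne\emptyset$ and the coefficients of $z_T$ are positive, then the output lies in $\gen T$. Every format that contains the rows contains $\gen T$, so the output is feasible. The failure probability is at most $(n+1)e^{-L}\le\delta$. \qed

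\section{Applications}\label{sec:applications}

\subsection{Helly Numbers}

Theorem~\ref{thm:helly} follows from the next three claims, together with the trivial bounds $1\le h_\Gamma(d)\le q^d$.

\begin{claim}\label{claim:helly-upper}
If $\Gamma$ is Taylor, then $h_\Gamma(d)\le3(q^2+2^q)d$.
\end{claim}
\begin{proof}
Let $F_1,\ldots,F_n$ be formats with $n>3(q^2+2^q)d$, and suppose that for each $i$ there is a word $x_i\in\bigcap_{l\ne i}F_l$. We find a word that lies in all of them.

Choose $T\subseteq[n]$ to maximize $|T|-3\rk(T)$. The maximum is positive, so $T\ne\emptyset$. For every $I\subseteq T$,
\begin{equation}\label{eq:resilient}
\rk(T)-\rk(T\setminus I)\le|I|/3.
\end{equation}
In particular, every $\gen{T-i}$ with $i\in T$ has the same forks and equivalence classes as $\gen T$, and is therefore nonempty.

Draw an arc from one class to a different one if the corresponding implication holds in $\gen{T-i}$ for some $i\in T$. Suppose there is a simple directed cycle of length $k\ge2$, and let $I$ contain one such index $i$ for each of its arcs. The $k$ classes merge in $\gen{T\setminus I}$. So the rank drops by at least $k-1>|I|/3$, contradicting \eqref{eq:resilient}.

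Hence the digraph is acyclic. A topological order of it is a guide $G$ that is respected by $\gen T$ and by every $\gen{T-i}$. Put $y=\Sel(G,\gen T)$. For $i\in T$, Lemma~\ref{lem:selection} gives $y\in\gen{T-i}\subseteq F_i$. For $i\notin T$, we have $y\in\gen T\subseteq F_i$.
\end{proof}

\begin{claim}\label{claim:helly-bounded}
If $\Gamma$ is bounded with constant $h$, then $h_\Gamma(d)\le h$. If $\Gamma$ is not bounded and its arities are at most $r\ge1$, then $h_\Gamma(d)>d/r$.
\end{claim}
\begin{proof}
Given formats with empty intersection, take the union of their systems, keeping the hidden variables of different systems disjoint. The union is unsatisfiable. An unsatisfiable subsystem with at most $h$ constraints involves at most $h$ of the formats, which proves the first assertion.

If $\Gamma$ is not bounded, take a minimal unsatisfiable system with more than $N=\lfloor d/r\rfloor$ constraints. Choose $N$ of the constraints, and make their variables visible, adding unconstrained variables to reach $d$. Each chosen constraint defines a format, and the remaining constraints together define one more. These $N+1$ formats have empty intersection. Every proper subfamily comes from a proper subsystem, so it has a common word.
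\end{proof}

\begin{claim}\label{claim:helly-hard}
If $\Gamma$ is finite and not Taylor, then $h_\Gamma(d)\ge2^d$ for all $d\ge2$.
\end{claim}
\begin{proof}
Take $A_0,A_1$ from Fact~\ref{fact:nontaylor}, and pick $a_0\in A_0$ and $a_1\in A_1$. For $c\in\{0,1\}^d$, let $x_c=(a_{c^1},\ldots,a_{c^d})$, and say that the words of $\prod_jA_{c^j}$ have \emph{pattern} $c$. Put $m=2^d-1$. Let $F_c$ be the set of words obtained by applying an idempotent polymorphism $f\colon A^m\to A$ coordinatewise to the $m$ words $x_{c'}$ with $c'\ne c$.

The set $F_c$ is a format. To see this, take one variable for each value of $f$. Constraints from $\Gamma$ express that $f$ is a polymorphism, and pins express that it is idempotent. The visible variables are the values of $f$ at the $d$ columns of the $m$ words, and these columns are distinct because $d\ge2$.

Projections are polymorphisms, so $x_{c'}\in F_c$ for all $c'\ne c$. By Fact~\ref{fact:nontaylor}, every word of $F_c$ has a pattern, and this pattern differs from $c$. So the $2^d$ formats have empty intersection, while every proper subfamily has a common word.
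\end{proof}

\subsection{The Trichotomy}

\begin{lemma}[Tracing]\label{lem:trace}
Let $x_1,\ldots,x_h\in A^d$ and $\tau\colon A^d\to[h]$. Let $\Mc$ be $(1,\frac\beta{4n})$-DP, and suppose that for all $c_1,\ldots,c_n\in[h]$,
\[
\Pr\big[\tau(\Mc(x_{c_1},\ldots,x_{c_n}))\in\{c_1,\ldots,c_n\}\big]\ge\beta.
\]
Then $n\ge\beta h/4$. In particular, a $(1,\frac\beta{4n})$-DP, $(\Gamma,\beta)$-accurate mechanism has $n\ge\beta\,h_\Gamma(d)/4$.
\end{lemma}
\begin{proof}
Choose the $c_i$ independently and uniformly. If row $i$ is replaced by $x_1$, the output becomes independent of $c_i$. By privacy, $\tau$ therefore returns $c_i$ with probability at most $e/h+\beta/(4n)$. A union bound gives $\beta\le en/h+\beta/4$, so $n\ge\beta h/4$.

For the last assertion, let $F_1,\ldots,F_h$ attain the Helly number. Choose $x_c\in\bigcap_{l\ne c}F_l$, and let $\tau(y)$ be the first $c$ with $y\notin F_c$. If $c\notin\{c_1,\ldots,c_n\}$, then $F_c$ contains all the rows, and hence all the feasible words. So $\tau(y)\in\{c_1,\ldots,c_n\}$ for every feasible $y$.
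\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claims~\ref{claim:helly-bounded} and~\ref{claim:helly-hard}, a bounded language is Taylor. Thus the three cases are exclusive and exhaustive.

\emph{Lower bounds.} Restrict the rows to two letters of $A$. Because of the pins, a feasible word agrees with all the marked columns, so Fact~\ref{fact:fpc} gives $n_\Gamma(d)=\tilde\Omega(\sqrt d)$ for every $\Gamma$. The lower bounds in the second and third cases follow from Lemma~\ref{lem:trace} with $\beta=2/3$, and Claims~\ref{claim:helly-bounded} and~\ref{claim:helly-hard}.

\emph{Upper bounds.} The second case is Theorem~\ref{thm:upper}. In the third case, some word occurs at least $n/q^d$ times among the rows. Sample $y\in A^d$ with probability proportional to $\exp(\frac12|\{i:x_i=y\}|)$. This is $(1,0)$-DP, and for a suitable $n=O(dq^d\log q)$ it returns an input row with probability at least $2/3$.

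In the first case, let $h\ge1$ be the constant of Definition~\ref{def:classes}. Call a format \emph{local} if membership in it depends on at most $h$ coordinates. There are $O(d^h)$ local formats. Every format $F$ is an intersection of local ones. Indeed, if $y\notin F$, then the system of $F$ becomes unsatisfiable when its visible variables are pinned to $y$, and the pins on some set $J$ of at most $h$ coordinates already suffice. The words that agree on $J$ with some word of $F$ form a local format, which contains $F$ but not $y$.

Using Fact~\ref{fact:pmw} with $\alpha=1/(4h)$ and $n=\tilde O(\sqrt d)$, estimate the fraction of rows outside each local format. Keep the formats whose estimate is at most $\alpha$, and output a word in their intersection, or $y_0$ if there is none. Suppose all the estimates are accurate. Each kept format then misses at most a $1/(2h)$ fraction of the rows, so any $h$ of them contain a common row. By Claim~\ref{claim:helly-bounded}, all of them have a common word. They include every local format that contains all the rows, so the output is feasible.
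\end{proof}

\subsection{Weak Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We may assume that $d\ge2$ and $n<2^d$. We use the notation of Claim~\ref{claim:helly-hard}. By the Gilbert--Varshamov bound, there is a code $Z\subseteq\{0,1\}^d$ of size $2^{\Omega(d)}$ with minimum distance greater than $0.2d$.

Let the rows be $x_{c_1},\ldots,x_{c_n}$ with $c_i\in Z$. A feasible word lies in $F_c$ for every $c\in\{0,1\}^d\setminus\{c_1,\ldots,c_n\}$, and there is at least one such $c$. Hence the word has a pattern, and this pattern is one of the $c_i$. Let $\tau$ replace the letters of $A_1$ by $1$ and all other letters by $0$, and then return the nearest word of $Z$. On any word within distance $0.1d$ of a feasible word, $\tau$ returns one of the $c_i$. Lemma~\ref{lem:trace} gives $n\ge\beta|Z|/4$.
\end{proof}

\appendix

\section{The Absorption Theorem}\label{sec:appendix}

We prove Fact~\ref{fact:absorption}, following the arguments of \cite{BK12,Zhu21,BBBKZ}. Nothing in this appendix is new. Since $t$ is not yet fixed, we say \emph{$t$-absorbing} for absorbing with respect to a ternary term $t$. A subalgebra $N$ of $E$ is \emph{binary absorbing} if $f(N,E)\cup f(E,N)\subseteq N$ for some binary term $f$.

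\begin{claim}\label{claim:binary}
If a ternary term $t$ is not a projection on $A$, then every binary absorbing subalgebra is $t$-absorbing.
\end{claim}
\begin{proof}
The term $F(x_1,\ldots,x_p)=f(x_1,f(x_2,\ldots,f(x_{p-1},x_p)\ldots))$ takes a value in $N$ whenever one of its arguments is in $N$. The same holds for the cyclic term $w'$ obtained by applying $w$ to the $p$ cyclic shifts of $F$. By the minimality of $w$, the term $t$ can be written as a composition of copies of $w'$. At least two variables occur in this expression, because $t$ is not a projection. Its value lies in $N$ as soon as either of them does.
\end{proof}

Let $P$ be a subdirect subalgebra of $B\times E$, where $E$ has no proper binary absorbing subalgebra. Put $N(b)=\{e:(b,e)\in P\}$. If $C=\{b:N(b)=E\}$ is nonempty, we call it a \emph{center} of $B$. For every term $s$,
\begin{equation}\label{eq:nbr}
s(N(b_1),\ldots,N(b_m))\subseteq N(s(b_1,\ldots,b_m)).
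\end{equation}
So $C$ and the sets $N(b)$ are subalgebras. By the argument for (A3), a finite product of algebras with no proper binary absorbing subalgebra has none either. Hence a finite product of centers is a center.

Call a subalgebra $S$ of $B^m$ \emph{essential} if it misses $C^m$ but, for each $l\in[m]$, contains a tuple whose entries other than the $l$th are all in $C$.

\begin{claim}\label{claim:essential}
If $C$ is a center of $B$, then $B^3$ has no essential subalgebra.
\end{claim}
\begin{proof}
We first bound the arity of essential subalgebras. For $b\notin C$, the set $w(N(b),E,\ldots,E)$ strictly contains $N(b)$. Otherwise, by cyclicity, $w(x,y,\ldots,y)$ would make $N(b)$ binary absorbing. By \eqref{eq:nbr}, applying $w$ to $b$ and $p-1$ elements of $C$, in any order, therefore enlarges $N(b)$. Consider the term given by a complete $p$-ary tree of depth $|E|$, with distinct variables at the leaves. Its value is in $C$ whenever at most one argument is outside $C$. Applying it to the tuples in the definition shows that an essential subalgebra has arity less than $p^{|E|}$.

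Next, for $a\notin C$, let $S_a$ be the subalgebra of $B^2$ generated by $(\{a\}\times C)\cup(C\times C)\cup(C\times\{a\})$. We claim that $(a,a)\notin S_a$. Otherwise, take a term that produces $(a,a)$ from these generators. Replace by $x$ the arguments from $\{a\}\times C$, and by $y$ all the others. By \eqref{eq:nbr}, the resulting binary term makes $N(a)\ne E$ binary absorbing, a contradiction.

Now suppose that $S$ is essential of arity $m\ge3$. Let $B'$ be the set of last entries of the tuples in $S\cap(C^{m-1}\times B)$. It is nonempty and disjoint from $C$. Choose $a\in B'$ so that the subalgebra $H$ generated by $C\cup\{a\}$ is as small as possible. Then $(C\times H)\cup(H\times C)\subseteq S_a\subseteq H^2$.

If $(b,b')\in S_a$ with $b,b'\in B'$, then each of $C\cup\{b\}$ and $C\cup\{b'\}$ generates $H$. This gives $(a,b')\in S_a$, and then $(a,a)\in S_a$, which is false. Consequently
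\[
S'=\{(\bar x,\bar x'):(\bar x,b),(\bar x',b')\in S\text{ for some }(b,b')\in S_a\}
\]
misses $C^{2m-2}$. Since $S_a$ contains $C\times\{a\}$ and $\{a\}\times C$, the subalgebra $S'$ is essential. Its arity is $2m-2>m$, so repeating the construction contradicts the bound on the arity.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:absorption}]
\emph{Choosing $t$.} Let $C_*\subseteq B_*$ be the product of all the centers of algebras in $\cK$, taken up to isomorphism. The sets
\[
I_1=B_*\times C_*\times C_*,\qquad I_2=C_*\times B_*\times C_*,\qquad I_3=C_*\times C_*\times B_*
\]
have a common size $m$. As $s$ ranges over the ternary terms, the triples $(s|_{I_1},s|_{I_2},s|_{I_3})$ form a subalgebra of $(B_*^m)^3$. The triple of the $l$th projection lies in the center $C_*^m$ in the two components other than the $l$th. By Claim~\ref{claim:essential}, the triple of some term $t$ lies in $C_*^m$ in all three components. Then every center of an algebra in $\cK$ is $t$-absorbing.

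If one of these centers is proper, then $t$ is not a projection. If none is proper, but some algebra in $\cK$ has a proper binary absorbing subalgebra with term $f$, redefine $t(x,y,z)=f(x,y)$, which is not a projection. Using Claim~\ref{claim:binary}, we conclude in every case that an absorption-free algebra in $\cK$ has no proper center and no proper binary absorbing subalgebra.

\emph{Finding a proper center.} Let $B,E\in\cK$ be absorption-free, and suppose that $P\subsetneq B\times E$ is a subdirect, connected subalgebra. We may assume that every two elements of $B$ have a common neighbor. Indeed, if they do not, then $P\circ P^{-1}$ is a proper, reflexive, symmetric and connected subalgebra of $B^2$. By squaring it repeatedly we reach $P'\ne B^2$ with $P'\circ P'=B^2$, and we replace $(E,P)$ by $(B,P')$.

If all the elements of $B$ have a common neighbor, then these neighbors form a proper center of $E$. Otherwise, let $\{b_0,\ldots,b_k\}$ be a smallest set with no common neighbor, so that $k\ge2$. The set
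\[
\{(x,y)\in B^2:\ x,y,b_2,\ldots,b_k\text{ have a common neighbor}\}
\]
is a reflexive subalgebra of $B^2$. It contains $\{b_2\}\times B$ and misses $(b_0,b_1)$, so it defines a proper center of $B$. Both outcomes contradict absorption-freeness.
\end{proof}

\end{document}
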